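\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Finding Local Minima of Nonsmooth Functions Is Hard\\ Even After Random Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random linear perturbation makes the critical points of a semialgebraic function nondegenerate. This is the usual justification for the assumptions under which proximal algorithms find local minima of nonsmooth functions. We prove that such a perturbation does not in general give a polynomial-time algorithm. For quadratic functions of $x$ and $|x|$ on a box, no algorithm finds a local minimum in smoothed polynomial time, provided that learning with errors is hard and that local search with $W$ cost values needs time $W^{\Omega(1)}$. The complexity is nevertheless at most quasi-polynomial: a perturbed proximal algorithm finds an exact local minimum in $(d/\sigma)^{O(\log d)}$ iterations, where $d$ is the dimension and $\sigma$ is the size of the perturbation.
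\end{abstract}

\section{Introduction}

The purpose of escaping saddle points is to reach a local minimum. In the worst case this is intractable. Recognizing a local minimum of a quadratic program is co-NP-hard \cite{MK}, finding one is NP-hard \cite{AZ}, and even finding an exact KKT point on a box is CLS-complete \cite{FGHS}. The standard reply is that the hard instances are degenerate. If $f$ is semialgebraic, then for almost every $v$ the tilted function $f_v(x)=f(x)-\langle v,x\rangle$ has finitely many critical points, each lies on an active manifold, and the function grows quadratically at each local minimum \cite{DIL}. This suggests that typical nonsmooth problems are easy.

The algorithmic literature follows this suggestion. For smooth functions, cubic regularization \cite{NP} and perturbed gradient descent \cite{Jin} find approximate second-order stationary points. Davis and Drusvyatskiy \cite{DD} showed that generic tilts of weakly convex semialgebraic functions have a strict saddle property, under which proximal methods converge only to local minima; see \cite{DDJ} for subgradient methods. Huang and Zhu \cite{HZ} and Davis, D\'iaz and Drusvyatskiy \cite{DDD} gave rates of order $\epsilon^{-2}\,\mathrm{polylog}(d)$ for perturbed proximal algorithms, and Guan and So \cite{GS} treated a Goldstein-type condition without active manifolds. These results either concern a relaxed optimality condition or involve regularity constants that genericity makes finite but does not bound. They leave open whether a local minimum of a randomly tilted nonsmooth function can be found in polynomial time.

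This is a question of smoothed complexity \cite{ST}. Positive smoothed results exist for first-order methods on convex problems \cite{CC} and for local max-cut \cite{ER,ABPW}. Known negative results for local optimization include bounds for particular dynamics \cite{MS} and for unperturbed black-box functions \cite{KPS}. Smoothed hardness against all algorithms is usually derived from the hardness of inverse-polynomial approximation \cite{BV,CDT}. That route is closed here, because descent finds approximately stationary points in polynomial time.

We answer the question negatively for piecewise quadratic functions whose only kinks are the coordinate hyperplanes. Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item We prove that no algorithm finds local minima of these functions in smoothed polynomial time, under the learning with errors assumption and an exponential-time hypothesis for local search (Theorem \ref{thm:main}). This is our main result. The proof builds an objective that measures its own tilt and cancels it.
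\item We show that the lower bound cannot be raised beyond quasi-polynomial, by analyzing a perturbed proximal algorithm (Theorem \ref{thm:upper}). Under our assumptions the smoothed complexity is thus strictly between polynomial and exponential.
\end{enumerate}
The class contains nonconvex quadratic programs with bound constraints and $\ell_1$ penalties. Our hard instances are not weakly convex, so the lower bound does not cover those special cases.

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean or operator norm. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$ entrywise. The bracket $[\,\cdot\,]$ is the indicator of a condition, and $\mathrm{clip}(r;a,b)$ is the point of $[a,b]$ nearest to $r$. The bilinear function $\dist(a,b)=\sum_k(a_k+b_k-2a_kb_k)$ is the Hamming distance on Boolean vectors. A subcube of $\{0,1\}^N$ is obtained by fixing some bits. Constants in $O(\cdot)$ are absolute.

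\section{A Perturbed Proximal Algorithm}

We consider the problem
\begin{equation}\label{prob}
\min_{\underline x\le x\le\overline x}\ f(x)=\tfrac12\varphi(x)^\top Q\varphi(x)+b^\top\varphi(x),\qquad \varphi(x)=(x_+,x_-),
\end{equation}
in dimension $d\ge2$. Here $Q$ is symmetric, $\norm Q\le1$, $\norm b\le1$, $-1\le\underline x_i\le0\le\overline x_i\le1$ and $\underline x_i<\overline x_i$. The \emph{breakpoints} of coordinate $i$ are $\underline x_i,0,\overline x_i$. The \emph{face} of a point is obtained by fixing the coordinates that are at breakpoints and letting the others vary between their adjacent breakpoints. On each face $f$ is quadratic.

The model $f^x(y)=f(x)+\langle Q\varphi(x)+b,\varphi(y)-\varphi(x)\rangle$ satisfies $|f(y)-f^x(y)|\le\frac12\norm{y-x}^2$. The proximal step
\[
\mathcal S(x;v)\in\operatorname*{argmin}_{\underline x\le y\le\overline x}\ f^x(y)-\langle v,y\rangle+\norm{y-x}^2
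\]
splits into $d$ scalar problems and decreases $f_v$ by at least $\frac12\norm{\mathcal S(x;v)-x}^2$. Algorithm \ref{alg} applies this step while the tilt follows a random walk that ends at the given $v$. Ties are broken by a fixed rule.

\begin{algorithm}[H]
\caption{Perturbed proximal algorithm}\label{alg}
\begin{algorithmic}
\REQUIRE problem $f$, tilt $v$, horizon $T$, step $\delta$, radius $\rho$.
\STATE Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and independent $\xi_1,\dots,\xi_\tau\sim N(0,\delta^2I)$.
\STATE Set $v_t=v-\sum_{t<t'\le\tau}\xi_{t'}$ and $\mathcal P=\{0\}$.
\FOR{$t=0,\dots,\tau$}
\STATE Let $x_t$ minimize $f_{v_t}$ over $\mathcal P$, and let $y_t=\mathcal S(x_t;v_t)$.
\STATE Let $u_t$ be a unit direction of least curvature on the face of $y_t$ ($u_t=0$ if the face is a point).
\STATE Add to $\mathcal P$ the feasible points among $y_t$ and $y_t\pm\rho u_t$.
\ENDFOR
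\RETURN the stationary point of $f_v$ on the face of $y_\tau$, if there is exactly one.
\end{algorithmic}
\end{algorithm}

\section{Smoothed Local Minimization and Hardness Assumptions}

\begin{definition}\label{def:smoothed}
A smoothed polynomial algorithm receives a problem \eqref{prob} with rational data, numbers $\sigma,\epsilon\in(0,1]$, and sequential access to the binary digits of the entries of $v\sim N(0,\sigma^2I)$. It runs in time polynomial in the input length, $1/\sigma$ and $\log(1/\epsilon)$. With probability at least $1/2$ over $v$ and its own coins, it returns a point within distance $\epsilon$ of a local minimum of $f_v$ on the box.
\end{definition}

The objective is given explicitly, so a lower bound must rest on complexity assumptions. The first is learning with errors (LWE) with polynomial modulus \cite{Regev}.

\begin{assumption}\label{as:lwe}
Let $t$ and $q$ be polynomially bounded in $\kappa$, with $q$ a power of two. Let $\mathbf A\in\ZZ_q^{t\times\kappa}$ and $\mathbf s\in\ZZ_q^\kappa$ be uniform, and let $\mathbf e$ have independent discrete Gaussian entries of width $2\sqrt\kappa$. No polynomial-size circuit distinguishes $(\mathbf A,\mathbf A\mathbf s+\mathbf e)$ from uniform with non-negligible advantage.
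\end{assumption}

The second concerns unperturbed discrete local search \cite{JPY}. An instance of \textsc{LocalOpt} consists of maps $\val:\{0,1\}^h\to\{0,\dots,W-1\}$ and $\nxt:\{0,1\}^h\to\{0,1\}^h$. Here $W\le2^h$, and each output bit is given by a Boolean formula of size at most $h$. A solution is a string $\beta$ with $\val(\nxt(\beta))\ge\val(\beta)$. Iterating $\nxt$ finds one within $W$ steps.

\begin{assumption}\label{as:ls}
There is $\alpha_0>0$ such that no randomized algorithm solves \textsc{LocalOpt} in time $W^{\alpha_0}\,\mathrm{poly}(h)$.
\end{assumption}

This is an analogue of the exponential time hypothesis. Local max-cut with integer weights is a special case of \textsc{LocalOpt}. In the black-box model, local search is known to need exponentially many queries \cite{Aldous}.

\section{Main Results}

\subsection{The Easier Direction: A Quasi-Polynomial Upper Bound}

\begin{theorem}\label{thm:upper}
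Let $v\sim N(0,\sigma^2I)$ with $\sigma\le1$. Set $n=\lfloor\log_2d\rfloor+1$, $K=400d^2/\sigma^2$, $M=\lceil10^6nK\rceil$ and
\[
T=M^{6n+1}=(d/\sigma)^{O(\log d)},\qquad \delta=\frac{\sigma}{10\sqrt{dT}},\qquad \rho=4M\delta .
\]
For every problem \eqref{prob}, Algorithm \ref{alg} returns a strict local minimum of $f_v$ with probability at least $3/4$.
\end{theorem}

\subsection{The Lower Bound}

Theorem \ref{thm:upper} leaves no room for an ordinary reduction from an exponentially hard problem. Even so, its exponent cannot be made constant by any algorithm.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:lwe} and \ref{as:ls}, there is no smoothed polynomial algorithm for \eqref{prob}.
\end{theorem}

\subsection{Proof Sketch}

A hard local search needs variables that respond to forces far smaller than the tilt. The objective must therefore cancel the tilt on these variables. We let the negative side of a coordinate store a bit. On the positive side, the coordinate can be displaced by an amount that rewards a correct estimate of its tilt. It cannot do both at once.

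We therefore make many copies of the variables, and a hash of the current estimates decides which copies are displaced. If the errors of the estimates are uncorrelated with the hash, then some undisplaced copy has correct estimates. That copy sees a tilt that is smaller by a factor $G$, and it repeats the construction. With $\ell$ levels we can resolve $G^\ell$ cost values, while $1/\sigma$ remains $G^{O(1)}$.

The hash is a rounded linear map. Let $t\ge\kappa^4$ and $N$ be polynomially bounded in $\kappa$, and let $q$ be the least power of two that is at least $\kappa tN$. A \emph{key} is a uniform pair $(\mathbf C,\mathbf r)\in\ZZ_q^{t\times N}\times\ZZ_q^t$. For $u\in\{0,1\}^N$, set $\chi_k(u)=1$ if $(\mathbf Cu+\mathbf r)_k\in[0,q/2)$ and $\chi_k(u)=-1$ otherwise. A \emph{test} consists of subcubes $\mathcal C_1,\dots,\mathcal C_t$ and numbers $\alpha_1,\dots,\alpha_t\in[-1,1]$. The input $u$ \emph{fails} the test if
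\[
\Big|\sum_{k=1}^t\alpha_k\,[u\in\mathcal C_k]\,\chi_k(u)\Big|>t^{3/4}.
\]

\begin{lemma}[Hashing]\label{lem:hash}
Under Assumption \ref{as:lwe}, for any test fixed independently of the key, a polynomial-size circuit that is given the key finds a failing input with negligible probability.
\end{lemma}

\begin{lemma}[Hard instances]\label{lem:hard}
There is an absolute constant $C$ such that for every $\ell\ge2$ there is an integer $k_\ell$ with the following property. Let $\kappa\ge h$ be a sufficiently large power of two, let $G=\kappa^{k_\ell}$, and suppose $W\le G^\ell$. From a \textsc{LocalOpt} instance, $\ell-1$ hash keys and a random vector $v^\circ$, one can build in time $G^C$ a problem \eqref{prob} with $d\le G$.

For every $v$ with $\norm v_\infty\le G^{-C}$, with probability $1-o(1)$ over $v^\circ$ there is a list of at most $G$ tests, not depending on the keys, such that the following holds. From any point within $G^{-C\ell}$ of a local minimum of $f_v$, one can compute in time $G^C$ a list of strings, one of which either solves the instance or fails one of the tests.
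\end{lemma}

\begin{remark}
Lemma \ref{lem:hard} holds for every small tilt. The Gaussian law plays no role in the lower bound.
\end{remark}

\section{Conclusion and Future Directions}

For quadratic functions of $x$ and $|x|$, a random tilt brings the cost of finding a local minimum down to quasi-polynomial, but under our assumptions not to polynomial. Three questions remain.
\begin{enumerate}
\item Does the lower bound hold for quadratic programs with only bound constraints or an $\ell_1$ penalty? Our construction couples $x_+$ and $x_-$ to different variables, which creates concave kinks.
\item What is the true exponent? We show that it is unbounded and at most $O(\log d)$.
\item Does hardness persist when $Q$ and the box are also perturbed?
\end{enumerate}

\appendix
\section{Preliminaries on Hashing}

Choosing a challenge by hashing is due to Fiat and Shamir \cite{FS}. The next proof combines the lossy mode of LWE \cite{GKPV,AKPW} with a shift of the key, as in the correlation-intractable hash of \cite{BKM}.

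\begin{proof}[Proof of Lemma \ref{lem:hash}]
Suppose a circuit finds a failing $u$ with non-negligible probability. Pick points $u_k\in\mathcal C_k$. Independently of the key and of each other, draw $\omega_k\in\{0,1\}^N$ uniformly among the vectors supported on the bits fixed by $\mathcal C_k$, and draw bits $\varepsilon_k$ with $\EE(-1)^{\varepsilon_k}=\alpha_k$. Put
\[
\chi'_k(u)=\chi_k(u)\,(-1)^{\varepsilon_k+\langle\omega_k,u-u_k\rangle}.
\]
Given the key and $u$, these signs are independent with means $\alpha_k[u\in\mathcal C_k]\chi_k(u)$. By Chebyshev's inequality, $|\sum_k\chi'_k(u)|\ge t^{3/4}/2$ with non-negligible probability. Fix $\omega$ and $\varepsilon$ for which this remains true.

The map $\chi'$ is the hash with rows $\mathbf C_k+\frac q2\omega_k$ and offsets $\mathbf r_k+\frac q2(\varepsilon_k-\langle\omega_k,u_k\rangle)$. This key is a fixed translate of the original one. Hence some polynomial-size circuit, given a uniform key, finds $u$ with $|\sum_k\chi_k(u)|\ge t^{3/4}/2$ with non-negligible probability.

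This event can be checked efficiently. By Assumption \ref{as:lwe}, applied one column at a time, its probability remains non-negligible when $\mathbf C=\mathbf A\mathbf S+\mathbf E$. Here $\mathbf A\in\ZZ_q^{t\times\kappa}$ and $\mathbf S\in\ZZ_q^{\kappa\times N}$ are uniform and $\mathbf E$ is Gaussian. Except with negligible probability, the entries of $\mathbf E$ are at most $\kappa$ in size, so $\norm{\mathbf Eu}_\infty\le q/t$ for all $u$.

For each fixed $\mathbf s\in\ZZ_q^\kappa$, the vector $\mathbf A\mathbf s+\mathbf r$ is uniform. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt t)}$, its signs sum to less than $t^{3/4}/4$ in absolute value and at most $t^{3/4}/8$ of its entries lie within $q/t$ of $\{0,q/2\}$. Since $\sqrt t\ge\kappa^2$, a union bound covers all $q^\kappa$ values of $\mathbf s$. Taking $\mathbf s=\mathbf Su$ gives $|\sum_k\chi_k(u)|<t^{3/4}/2$ for every $u$, a contradiction.
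\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose a smoothed polynomial algorithm exists. Fix $\ell$ and a large constant $\kappa_0$. Given a \textsc{LocalOpt} instance, let $\kappa$ be the least power of two that is at least $\max\{\kappa_0,h,W^{1/(\ell k_\ell)}\}$. Build the problem of Lemma \ref{lem:hard} with random keys. Run the algorithm with $\sigma=G^{-C-1}$ and $\epsilon=G^{-C\ell}$, and check whether any string on the resulting list is a solution.

We have $\norm v_\infty\le G^{-C}$ with probability $1-o(1)$. So with probability at least $1/2-o(1)$, some string solves the instance or fails a test.

The second event has probability $o(1)$, uniformly over the instances. Otherwise, for infinitely many $\kappa$ we could fix an instance for which it has constant probability. By averaging we could also fix $v$, $v^\circ$, the coins, the test, the position of the string, and all keys other than the one being tested. This loses only a factor polynomial in $\kappa$, and it gives a circuit that contradicts Lemma \ref{lem:hash}.

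We therefore solve the instance with probability at least $1/3$. The time is $G^{C'}$, where $C'$ does not depend on $\ell$, and $G\le(2\kappa_0h)^{k_\ell}W^{1/\ell}$. Taking $\ell>C'/\alpha_0$ contradicts Assumption \ref{as:ls}. \qed

\subsection{Proof of Lemma \ref{lem:hard}}

Throughout, $\ell$ is fixed and $\kappa$ is large in terms of $\ell$. We build the objective in convenient units and normalize it at the end.

\paragraph{The tree and the scales.}
Each coordinate is owned by a node of a rooted tree with depths $e=0,\dots,\ell-1$. Each depth has a parameter $B$, an even power of $\kappa$, and we put
\[
g=B^{2\ell},\qquad t=g^{40},\qquad \eta=B^{-1/2},\qquad J=\log_gG .
\]
A non-leaf node has $t$ children. We require $B\ge(n\kappa)^4$, where $n$ is the number of coordinates in the subtree of one child ($n=1$ for leaves).

Each node will own $g^{O(1)}$ coordinates, for any fixed $k_\ell$ and large $\kappa$. So the exponents of the parameters $B$ can be chosen from the leaves upward, depending only on $\ell$. We then choose $k_\ell$ so that every $J$ is an integer and $d\le G^{1/10}$. In particular $J$ does not depend on $\kappa$.

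Let $c\ge13$ be an absolute integer, fixed in \eqref{weights} below. Define
\[
S_e=G^{-e},\quad A_e=G^{6c-e/\ell}S_e,\quad E_e=A_eS_e,\quad Y_e=G^{4c}S_e,\quad D_e=G^{2c+1}S_e,\quad \theta_e=G^{c-1}S_e .
\]
The first three are the sizes of the remaining tilt, of the displacements and of the objective at depth $e$.

A coordinate $i$ owned at depth $e$ ranges over $[-Y_e,3A_0]$. Its \emph{variable} is $y_i=(x_i)_-/Y_e\in[0,1]$, and we put $\theta_i=\theta_e$. It is a \emph{target} of every ancestor of depth at most $e-c$.

A node $\nu$ of depth $e$ gives each of its targets a \emph{shift} $U_i^\nu\in[0,A_e]$ and a \emph{field} $F_i^\nu\in[0,3S_e]$. Both are linear in the variables of $\nu$, with nonnegative coefficients. Let $U_i=\sum_\nu U_i^\nu$, and let $U_i^{\le\nu}$ be the part of this sum that comes from $\nu$ and its ancestors. The objective is
\begin{equation}\label{objective}
f(x)=\sum_\nu\mathcal M_\nu(y)+\sum_i\Big(\tfrac12\big((x_i)_+-U_i\big)^2+U_i(x_i)_-+\theta_i(x_i-U_i)+\sum_\nu F_i^\nu\,(x_i-U_i^{\le\nu})\Big)-\langle v^\circ,x\rangle ,
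\end{equation}
where the quadratics $\mathcal M_\nu$ are defined below.

The entries of $v^\circ$ are independent and uniform on the multiples of $G^{-\ell-1}$ in $[\frac14,\frac34)$. Fix $v$ with $\norm v_\infty\le\frac14$, so that $v+v^\circ\in[0,1)^d$. Now fix a node of depth $e$ and drop the index $e$. For a target $i$, put $\tilde v_i=(v_i+v^\circ_i)\bmod S$.

\paragraph{States.}
Put $\Delta_j=Sg^{-j}$ and $X_j=A(gB)^{-j}$. A \emph{state} of the node consists of two strings $\beta,\beta^\circ\in\{0,1\}^h$ and of digits $z_{ij}\in\{0,\dots,2g\}$, one for each target $i$ and each \emph{stage} $j=1,\dots,J$. The sums $P_{ij}=\sum_{j'\le j}z_{ij'}\Delta_{j'}$ are the node's estimates of $\tilde v_i$.

Each non-leaf depth has one hash key. At stage $j$, child $k$ receives the \emph{label} $\chi_k(u^j)$. The input $u^j$ lists in binary the integers $P_{i,j-1}/\Delta_{j-1}$ and $z_{ij}$ for all targets $i$. It also has one bit per child, which says whether all earlier labels of that child are $-1$.

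Let $\chi_{ij}$ be the label at stage $j$ of the child whose subtree contains $i$. Put $\hat z=\min\{z,2g-z\}$ and $\val_e=\lfloor\val/G^{\ell-1-e}\rfloor$, and define
\begin{align*}
L_{ij}&=z_{ij}+\chi_{ij}\hat z_{ij}\in\{0,\dots,2g\},\\
\mathrm{score}(\beta)&=\mathrm{clip}\big(\val_e(\beta)-G\,\val_{e-1}(\beta^\circ);-1,G\big),\\
\mathrm{cost}&=E\cdot\mathrm{score}(\beta)+\sum_{i,j}X_j\Big(\sum_{m=1}^{z_{ij}}(P_{i,j-1}+m\Delta_j)+\chi_{ij}\hat z_{ij}P_{ij}\Big).
\end{align*}
The node will displace target $i$ by about $\sum_jX_jL_{ij}$. Note that $|\mathrm{cost}|\le2GE$.

Take a circuit that computes from $(z,\beta,\beta^\circ)$ the \emph{digit bits} $[z_{ij}\ge m]$, the \emph{lift bits} $[L_{ij}\ge m]$ for $1\le m\le 2g$, and the binary expansion of the cost. Digits above $2g$ are read as $2g$. We encode a state by the string $s$ of all wire values, and call a string \emph{valid} if it satisfies every gate. The cost and the $L_{ij}$ are linear in $s$.

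The node publishes its digit bits and the bits of $\beta$. A digit bit of stage $j$ has weight $\mu=4A_{e+1}\Delta_j$, and a bit of $\beta$ has weight $\mu=E/(4h)$. Let $\mu(s,s')$ be the total weight of the published bits in which $s$ and $s'$ differ. Let $\beta^\uparrow$ be the string published by the parent, with $\beta^\uparrow=0$ for the root. The \emph{energy} of a state is
\[
\cE(s)=\mathrm{cost}(s)+2GE\,\dist(\beta^\circ,\beta^\uparrow)-\sum_{i,j}\tilde v_iX_jL_{ij}.
\]

\paragraph{The update rule.}
A \emph{query} compares a target $i$ with a threshold $\vartheta\in[0,4S]$. The answer must be yes if $\tilde v_i\ge\vartheta+G^{-3}S$ and no if $\tilde v_i\le\vartheta-G^{-3}S$. Otherwise it is arbitrary. The update applies the first of the following rules that fires. If none fires, the state is unchanged.
\begin{enumerate}
\item[R1.] For all $i,j$ with $\chi_{ij}=1$, query $P_{ij}-\eta\Delta_j$ if $z_{ij}>0$, and query $P_{ij}+(1+\eta)\Delta_j$ if $z_{ij}<2g$. Target $i$ \emph{complains} at stage $j$ if the first answer is no or the second is yes. The rule fires if some stage has at least $t/\kappa$ complaining targets.

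In that case take the first such stage $j$, and query every target at $P_{i,j-1}+m\Delta_j$ for $m=1,\dots,2g$. Set $z_{ij}$ to the number of yes answers. Set the later digits of $i$ to $2g$ if this number is $2g$, and to $0$ otherwise.
\item[R2.] If $\beta^\circ\ne\beta^\uparrow$, set both $\beta$ and $\beta^\circ$ to $\beta^\uparrow$.
\item[R3.] If one of $\beta^\circ$, $\nxt(\beta)$ and the strings published by the children has smaller score than $\beta$, replace $\beta$ by the first such string.
\end{enumerate}

The \emph{controller} is a circuit that reads $(z,\beta,\beta^\circ)$ and the neighbors' strings, and outputs the valid encoding of the updated state. It has input gates, constants, NAND gates and two layers of query gates. Each state bit $o$ has its own output gate $\mathrm{out}(o)$. A query gate $\gamma$ has a fixed target. It reads its threshold in binary, and it has its own \emph{request} gate $\mathrm{req}(\gamma)$, which says whether the query is made.

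Each hash evaluation, arithmetic operation and balanced formula has size $g^{O(1)}$ and depth $O(\log g)$. The $J$ hashes are evaluated in sequence. So the controller has size $g^{O(1)}$ and depth $O(J\log g)=O(\log G)$. The keys enter only as constants and do not affect the layout of either circuit.

\paragraph{The quadratic $\mathcal M_\nu$.}
We use two registers that take turns, as in PLS-completeness proofs \cite{JPY,SY}. A \emph{check} $I$ is either a single state bit, with both values allowed, or the at most three wires of a gate of the state circuit, with the consistent patterns allowed. The node owns the following variables:
\begin{itemize}
\item a selector $w$, with $w_1=w$ and $w_0=1-w$;
\item for $a\in\{0,1\}$, a register $s^a$, and a variable $\zeta^a_{I,\alpha}$ for each check $I$ and allowed pattern $\alpha$;
\item a variable $y_\gamma$ for each controller gate $\gamma$, and a \emph{port} $p_o$ for each published bit $o$.
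\end{itemize}
Register bits, controller variables and ports are called \emph{spins}. Neighbors read published bits from the ports. For a state bit $o$, put $Z_o=2(\zeta^0_{o,1}+\zeta^1_{o,1})$.

Each controller gate has an affine form $l_\gamma$. It is $\frac12-\xi$ for a gate that reads $\xi$, where $\xi$ is some $Z_o$, a neighbor's port or a constant. It is $y'+y''-\frac32$ for the NAND of $y'$ and $y''$. It is $\vartheta/S+10(1-y_{\mathrm{req}(\gamma)})$ for a query gate.

Let $\delta_\gamma=G^{-3}$ for query gates and $\delta_\gamma=\frac14$ otherwise. Put $\omega=G^{8-c}E$, and define backwards along the circuit
\[
\omega_\gamma=\frac{20}{\delta_\gamma}\Big(\omega+\sum_{\gamma'\text{ reads }\gamma}\omega_{\gamma'}\Big).
\]
Every path has length $O(\log G)$ and contains at most two query gates, and all other gates have fan-in at most two. Expanding over paths gives $\sum_\gamma\omega_\gamma\le G^{O(1)}\omega$, with an exponent that does not depend on $c$. We fix $c$ so that
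\begin{equation}\label{weights}
\textstyle\sum_\gamma\omega_\gamma\le G^{-5}E .
\end{equation}
Write $Z^\circ$ for the entries of $Z$ that encode $\beta^\circ$, and define
\begin{align*}
\mathcal M_\nu={}&\sum_{a,I}\Big(\tfrac12G^{c-1}E\big(\textstyle\sum_\alpha\zeta^a_{I,\alpha}-\tfrac12w_a\big)^2+G^3E\sum_\alpha\zeta^a_{I,\alpha}\,\dist(s^a_I,\alpha)\Big)\\
&+\mathrm{cost}(Z)+2GE\,\dist(Z^\circ,\beta^\uparrow)+\sum_o\mu_o\,\dist(p_o,Z_o)\\
&+\sum_\gamma\omega_\gamma y_\gamma l_\gamma+\omega\sum_{a,o}\dist(s^a_o,y_{\mathrm{out}(o)})+\frac\omega G\sum_{y\text{ a spin or }w}y(1-y).
\end{align*}
Finally, with $j(o)$ the stage of bit $o$, the fields and shifts are
\begin{align*}
F_i^\nu&=\sum_{o\text{ digit bit of }i}\Delta_{j(o)}\,p_o,\\
U_i^\nu&=\sum_{o\text{ lift bit of }i}\big(X_{j(o)}Z_o+Ds^0_o+Ds^1_o\big)+\sum_{\gamma\text{ queries }i}\Big(Dy_{\mathrm{req}(\gamma)}+\frac{\omega_\gamma}{S}y_\gamma\Big).
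\end{align*}
These lie in the stated ranges, and each variable occurs in at most one of them. Each partial derivative of $\sum_\nu\mathcal M_\nu$ in a variable of depth $e$ is at most $G^cE_e$ in size.

\paragraph{Two lemmas.}
Fix a local minimum $x$ of $f_v$. The root is called \emph{clean}. A child of a clean node $\nu$ of depth $e$ is clean if every target $i$ of $\nu$ in the child's subtree has
\[
U_i^\nu=0\qquad\text{and}\qquad F_i^\nu=S_{e+1}\lfloor\tilde v_i/S_{e+1}\rfloor .
\]
Thus the ancestors of a clean node shift nothing in its subtree. Their fields reduce the tilt of each of its targets to $\tilde v_i$, and the tilt of each of its own coordinates to a number in $[0,\theta_e)$.

\begin{lemma}[The node runs the update rule]\label{lem:machine}
At a clean node $\nu$, the registers hold valid states $s$ and $s'$, in some order, with the following properties.
\begin{enumerate}
\item[(i)] $s'$ is the update of $s$. The queries are answered legally, and neighbors' ports are read correctly whenever they are Boolean.
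\item[(ii)] The ports equal the published bits of $s$.
\item[(iii)] $U_i^\nu=0$ if target $i$ is not queried and all its lift bits vanish in $s$ and $s'$.
\item[(iv)] $\cE(s')+\mu(s,s')\ge\cE(s)-G^{-4}E$.
\end{enumerate}
\end{lemma}

Call a target \emph{ambiguous} if $\tilde v_i/\Delta_j$ is within $2\eta$ of an integer for some stage $j$.

\begin{lemma}[Calibration]\label{lem:cal}
Each non-leaf node has a list of at most $g^5$ tests, depending only on $v+v^\circ$, with the following property. Let $s'$ be the update of a valid state $s$. Suppose that no hash input of $s$ or $s'$ fails a test, and that at most $t/\kappa$ targets are ambiguous.
\begin{enumerate}
\item[(a)] If R1 fires, then $\cE(s')+\mu(s,s')\le\cE(s)-G^{-3}E$.
\item[(b)] Otherwise some child has all labels $-1$, and for each target $i$ in its subtree, $z_{i1},\dots,z_{iJ}$ are the first base-$g$ digits of $\tilde v_i/S$.
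\end{enumerate}
\end{lemma}

\paragraph{Conclusion of the proof.}
Over $v^\circ$, the at most $tn$ targets of a node are ambiguous independently, each with probability at most $6J\eta$. By the Chernoff bound, with probability $1-o(1)$ every node has at most $t/\kappa$ ambiguous targets.

From a point within $Y_{\ell-1}/4$ of $x$, round all spins and list the hash inputs and strings $\beta$ of all registers. Suppose no listed hash input fails a test. We show that some listed $\beta$ is a solution.

No rule fires at a clean node. For R1 this follows from Lemma \ref{lem:machine}(iv) and Lemma \ref{lem:cal}(a). Rules R2 and R3 leave the digits and labels unchanged, lower $\cE$ by at least $E$, and have $\mu(s,s')\le E/4$. So they also contradict (iv). Hence $s'=s$.

The targets in the child given by Lemma \ref{lem:cal}(b) are not queried. They have $z_{ij}<g$ and $\chi_{ij}=-1$, so $L_{ij}=0$. By (ii) and (iii), this child is clean. There is therefore a path of clean nodes from the root to a leaf. Let $\beta_0,\dots,\beta_{\ell-1}$ be their strings. Since R2 does not fire, the node at depth $e\ge1$ has $\beta^\circ=\beta_{e-1}$.

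We claim that the score of $\beta_e$ at depth $e$ lies in $[0,G-1]$. This holds for $e=0$ because $W\le G^\ell$. If it holds at depth $e$, then the clipping is inactive, so every candidate $\beta$ in R3 has $\val_e(\beta)\ge\val_e(\beta_e)$. Applied to $\beta_{e+1}$, this shows that its score at depth $e+1$ is nonnegative. That score is also at most the score of the candidate $\beta_e$, which is at most $G-1$. This proves the claim. At the leaf, the candidate $\nxt(\beta_{\ell-1})$ gives $\val(\nxt(\beta_{\ell-1}))\ge\val(\beta_{\ell-1})$.

It remains to normalize. The function \eqref{objective} is a quadratic in $(x_+,x_-)$. Its nonconstant coefficients are at most $G^{O(1)}$, because $A_e/Y_e$, $S_e/Y_e$, $E_e/Y_e$, $E_e/(Y_eY_{e+1})$ and $\theta_e$ are all at most $G^{O(1)}$. They have $O(\ell\log G)$ bits. Drop the constant term, divide $x$ by $3A_0$, and divide $f$ by a suitable $G^{O(1)}$. This gives a problem \eqref{prob} and rescales tilts and distances by factors $G^{O(1)}$. None of these exponents depends on $\ell$. \qed

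\subsection{Proof of Lemma \ref{lem:machine}}

\paragraph{Step 1: the targets.}
No coordinate is at its upper bound, since the partial derivative there is at least $3A_0-2A_0-1>0$. Let $i$ be a target of $\nu$, and call it \emph{free} if $x_i>0$. Let $\nu'$ be $\nu$ or a descendant that targets $i$. Put
\[
\lambda_i^{\nu'}=x_i-U_i+\theta_i+\sum_{\nu''}F_i^{\nu''},
\]
where $\nu''$ runs over $\nu'$ and its descendants. By \eqref{objective},
\[
\frac{\partial f}{\partial U_i^{\nu'}}=-\lambda_i^{\nu'},\qquad \frac{\partial f}{\partial F_i^{\nu'}}=x_i-U_i^{\le\nu'}.
\]
We have $0\le\theta_i+\sum_{\nu''}F_i^{\nu''}\le4S$. If $i$ is free, stationarity in $x_i$ gives $\lambda_i^\nu=\tilde v_i$, and so $-4S\le x_i-U_i\le S$. Hence for every target, $\lambda_i^{\nu'}\le5S$ and $|x_i-U_i^{\le\nu'}|\le3A$.

Suppose $i$ is not free, and let $e'\ge e+c$ be its depth. The right derivative of $f_v$ in $x_i$ is nonnegative. If $x_i=0$, this gives $U_i\le4S$. If $x_i<0$, the derivative has the further term $-Y_{e'}^{-1}\partial f/\partial y_i$, taken through the $\mathcal M$'s, the shifts and the fields. Any coordinate whose shift or field involves $y_i$ is also a target of $\nu$. Since shift coefficients are nonnegative,
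\[
-\frac{\partial f}{\partial y_i}\le G^cE_{e'}+5A_{e'}S+3S_{e'}A\le9S_{e'}A .
\]
Thus $U_i\le4S+9G^{2c}S<D$. We conclude that \emph{a target with $U_i^\nu\ge D$ is free}. For every target we also obtain
\begin{equation}\label{apriori}
D|\lambda_i^\nu|\le D(2D+Y_{e+c})\le2G^{2-c}E,\qquad |x_i-U_i^{\le\nu}|\le3A_{e+1}.
\end{equation}

\paragraph{Step 2: optimality conditions.}
A coordinate owned by $\nu$ has no shift, and its remaining tilt is less than $\theta$. So it is nonpositive, and its linear term contributes at most $\theta Y\le G^{-c}E$ to the derivative in its variable.

We call \emph{noise} the contributions to a partial derivative from this linear term, from the summands of $U_i^\nu$ with coefficient $D$, and from the last sum in $\mathcal M_\nu$. By \eqref{apriori}, the noise is at most $2\omega/G$. Besides the first-order conditions on $[0,1]$, we use the following fact.
\begin{quote}
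$(*)$ Suppose a direction moves only variables of $\nu$ that lie in $(0,1)$, and changes only shifts of free targets. Then $\mathcal M_\nu$ has nonnegative curvature along it.
\end{quote}
To see this, move each of these targets together with its shift. The differences $x_i-U_i$ and $x_i-U_i^{\le\nu'}$ of Step 1 stay fixed. Hence $f_v-\mathcal M_\nu$ is affine along the path.

\paragraph{Step 3: spins are Boolean.}
Along a spin other than a query gate, $f_v$ has second derivative at most $D^2-2\omega/G<0$. So these spins are Boolean.

For a query gate $\gamma$ on target $i$, the partial derivative is $\omega_\gamma(l_\gamma-\lambda_i^\nu/S)$ up to an error. For any other controller gate it is $\omega_\gamma l_\gamma$ up to an error. In both cases the error is at most
\begin{equation}\label{margin}
3\omega+10\sum_{\gamma'\text{ reads }\gamma}\omega_{\gamma'}<\delta_\gamma\omega_\gamma .
\end{equation}
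If the request of a query gate is $0$, then $l_\gamma-\lambda_i^\nu/S\ge5$, so $y_\gamma=0$. If the request is $1$, then $i$ is free and $\lambda_i^\nu=\tilde v_i$. In that case $y_\gamma$ is Boolean by $(*)$, and it is a legal answer by \eqref{margin}.

\paragraph{Step 4: one register is inactive.}
For a register $a$ and a check $I$, put $R=G^{c-1}E(\sum_\alpha\zeta^a_{I,\alpha}-w_a/2)$. The derivative in $\zeta^a_{I,\alpha}$ has the form
\[
R+G^3E\,\dist(s^a_I,\alpha)+\pi_\alpha,\qquad \pi_\alpha\ge-G^2E .
\]
Also $\pi_\alpha\le G^2E$, except possibly for the value $1$ of a lift bit whose target is not free. In that exceptional case the register bit is $0$, by Step 1.

If some $\zeta^a_{I,\alpha}$ is positive, its derivative is nonpositive, so $R\le G^2E$. If none is positive, then $R\le0$. Hence all these variables are below $1$, and their derivatives are nonnegative. For a gate check this gives $R\ge-4G^3E$. For a single bit $o$, the choice $\alpha=s^a_o$ gives $R\ge-G^2E$, so the other value has a positive derivative. With $\varepsilon=4G^{4-c}$ we obtain
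\begin{equation}\label{zeta}
\Big|\sum_\alpha\zeta^a_{I,\alpha}-\frac{w_a}2\Big|\le\varepsilon,\qquad \zeta^a_{o,1-s^a_o}=0 .
\end{equation}

Suppose $w_0,w_1>2\varepsilon$. Then every check has a positive variable in both registers. Increase $w$ at rate $1$, and move one positive variable of each check at rate $\frac12$ in register $1$ and at rate $-\frac12$ in register $0$. By \eqref{zeta} and Step 1, only shifts of free targets change. The squares in $\mathcal M_\nu$ stay constant, so its curvature is $-2\omega/G$. This contradicts $(*)$.

So one register has $w_a\le2\varepsilon$, and all its $\zeta$ variables are at most $2\varepsilon$. Call its content $s'$, and call the content of the other register $s$. By \eqref{zeta}, $|Z_o-s_o|\le8\varepsilon$ for all $o$.

\paragraph{Step 5: proof of (i)--(iii).}
By \eqref{margin}, the controller reads $s$ and all Boolean ports correctly, and each gate computes its function. The derivative in $s'_o$ is $\omega(1-2y_{\mathrm{out}(o)})$, up to an error of at most $2\varepsilon dG^3E+2\omega/G<\omega$. So $s'$ is the output of the controller, and in particular it is valid.

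The derivative in a port is $\mu_o(1-2Z_o)$ plus noise and an external term. For a digit bit, the external term is at most $3A_{e+1}\Delta_j=\frac34\mu_o$, by \eqref{apriori}. For a bit of $\beta$, it comes from the children and the parent, and is at most $15tGE_{e+1}+G^{-5}E_{e-1}\le\mu_o/2$. So $p_o=s_o$. Statement (iii) follows from \eqref{zeta} and Step 3.

\paragraph{Step 6: validity of $s$ and proof of (iv).}
Move the selector toward the register of $s'$ at rate $1$. In each check $I$, decrease one positive variable of the register of $s$, with pattern $\alpha_I$ say, at rate $\frac12$. Increase the variable of the pattern $s'_I$ in the other register at rate $\frac12$.

This direction is feasible and keeps the squares constant. By \eqref{zeta} it moves $Z$ at rate $s'-s$. Every target whose shift changes is free, and so has $\lambda_i^\nu=\tilde v_i$. Using \eqref{weights}, the first-order condition gives
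\[
0\le-\tfrac12G^3E\sum_I\dist(s_I,\alpha_I)+\cE(s')-\cE(s)+\mu(s,s')+G^{-4}E .
\]
The terms after the first sum to at most $dG^2E$. Hence $s_I=\alpha_I$ for every $I$. So $s$ is valid and (iv) holds. \qed

\subsection{Proof of Lemma \ref{lem:cal}}

Put $r_{ij}=(\tilde v_i-P_{i,j-1})/\Delta_j$ and $\bar r_{ij}=\mathrm{clip}(r_{ij};0,2g+1)$. We drop the indices where they are clear. Call $i$ \emph{wrong} at stage $j$ if $\bar r\notin[z-2\eta,z+1+2\eta]$.

\paragraph{The tests.}
As a function of the integer $P_{i,j-1}/\Delta_{j-1}\le3G$, the number $\bar r_{ij}$ is constant on each of at most five intervals, which depend only on $\tilde v_i$. Each interval is a union of $O(\log G)$ dyadic intervals. So a function $\Phi(z_{ij},\bar r_{ij})$ with $|\Phi|\le3g^2$ is a combination of $O(g\log G)$ indicators of subcubes in $u^j$, with coefficients at most $3g^2$ in size.

Grouping one term from each child into a test gives $O(ng\log G)$ tests. If $u^j$ fails none of them, then
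\begin{equation}\label{luck}
\Big|\sum_i\chi_{ij}\Phi(z_{ij},\bar r_{ij})\Big|\le O(ng^3\log G)\,t^{3/4}\le t/g^5 .
\end{equation}
We take these tests at every stage, for $\Phi=\hat z(z-\bar r)$ and for the indicator of being wrong. We add one test with all $\alpha_k=1$, in which $\mathcal C_k$ says that all earlier labels of child $k$ are $-1$.

\paragraph{Proof of (a).}
Let R1 fire at stage $j$. The digits and labels of earlier stages do not change. We measure energy in units of $X_j\Delta_j\ge G^{-3}E$. Fix a target, and let $z$ and $z'$ be its old and new digits at stage $j$. Since the answers are legal,
\begin{equation}\label{newdigit}
\bar r-1-G^{-2}\le z'\le\bar r+G^{-2}.
\end{equation}
Put $\psi(z)=\sum_{m=1}^z(m-\bar r)$ and $\Gamma_i=\psi(z)-\psi(z')$. By \eqref{newdigit}, $\Gamma_i$ is a sum of $|z-z'|$ terms that are at least $-G^{-2},\,1-G^{-2},\,2-G^{-2},\dots$. Hence $\Gamma_i\ge-G^{-2}$ and $|z-z'|\le\Gamma_i+2$. If $i$ complains, one of the terms is at least $\eta-G^{-2}$, so $\Gamma_i\ge\eta/2$.

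The contribution of this target at stage $j$ to $\cE$ is
\[
\psi(z)+\chi\hat z(z-\bar r)-L(r-\bar r).
\]
The last term does not increase in the update. Indeed, the new $L$ is $0$ if $r<0$, and it is $2g$ if $r>2g+1$.

For the later stages, put $\Lambda=2g\sum_{j'>j}X_{j'}/X_j\le4/B$. The cost of a later stage $j'$ is $X_{j'}$ times a signed sum of at most $2g$ numbers from $[P_{ij},P_{ij}+3\Delta_j]$, whose signs add up to $L_{ij'}$. So the later stages contribute $\Lambda'(z-r)$ for some $\Lambda'\in[0,\Lambda]$, up to an error of $3\Lambda$.

In the old state this contribution is at least $-\Lambda(r-z)_+-3\Lambda$. In the new state, $\Lambda'=\Lambda$ if $z'=2g$ and $\Lambda'=0$ otherwise. By \eqref{newdigit}, the contribution is then at most $-\Lambda(r-z')_++5\Lambda$. The increase is therefore at most $4(|z-z'|+8)/B$.

Since $A_{e+1}\le X_j/B$, the target contributes at most $4(|z-z'|+3)/B$ to $\mu(s,s')$. Now sum over the at most $tn$ targets, and apply \eqref{luck} to both $s$ and $s'$:
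\[
\frac{\cE(s')-\cE(s)+\mu(s,s')}{X_j\Delta_j}\le-\Big(1-\frac8B\Big)\sum_i\Gamma_i+\frac{60tn}B+\frac{2t}{g^5}.
\]
Here $\sum_i\Gamma_i\ge\eta t/(2\kappa)-tnG^{-2}$ and $n/B\le\eta/\kappa^2$. So the right side is at most $-\eta t/(4\kappa)\le-1$.

\paragraph{Proof of (b).}
A wrong target with label $1$ complains. Since R1 does not fire, \eqref{luck} shows that each stage has at most $3t/\kappa$ wrong targets. By the added test, at least $2^{-J}t-t^{3/4}$ children have all labels $-1$. This exceeds $(3J+1)t/\kappa$ for large $\kappa$. So one of these children contains no target that is ambiguous, or wrong at any stage.

Take a target in that child, and suppose its first $j-1$ digits are correct. Then $\bar r=r\in[0,g)$, and $r$ is more than $2\eta$ from every integer. Since the target is not wrong, $z=\lfloor r\rfloor$. Induction on $j$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

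The argument is related to the isolation lemma \cite{BV} and to the counting of configurations in \cite{ER}.

\paragraph{Reversing time.}
Given $\tau$ and the increments, $v_0$ is a translate of $N(0,\sigma^2I)$ by a vector of expected norm at most $\delta\sqrt{dT}=\sigma/10$. So, at a cost of $1/10$ in total variation, we may assume that $v_0\sim N(0,\sigma^2I)$, the increments and $\tau$ are independent, and that $v=v_\tau$. Continue the process up to time $2T$.

The sequence $V_t=-f_{v_t}(x_t)$ is nonnegative and has $\EE V_t\le4d$. Let $a_{t,N}$ be the expectation of $V_{t+N}-V_t$ given the past at time $t$. Let $y$ be in $\mathcal P$ at the end of iteration $t$, and put $\gamma=f_{v_t}(y)-f_{v_t}(x_t)$. Both $x_t$ and $y$ are available at time $t+N$. So, for a standard normal $Z$,
\begin{equation}\label{iso}
a_{t,N}\ge\EE\big(\delta\sqrt N\norm{y-x_t}Z-\gamma\big)_+\ge\max\Big\{0,\ -\gamma,\ \frac{\delta\sqrt N\norm{y-x_t}}{\sqrt{2\pi}}-\frac\gamma2\Big\}.
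\end{equation}
Telescoping gives $T^{-1}\sum_{t<T}\EE a_{t,N}\le4dN/T=K\delta^2N$ for $N\le T$.

Taking $y=y_t$ in \eqref{iso} gives $\norm{y_t-x_t}^2\le2a_{t,1}$. Next apply \eqref{iso} at time $t+N$ with $y=x_t$. There $\gamma$ has mean $\EE a_{t,N}$, so
\begin{equation}\label{drift}
T^{-1}\sum_{t<T-N}\EE\norm{x_{t+N}-x_t}\le4K\delta\sqrt N .
\end{equation}

\paragraph{Degenerate coordinates.}
In coordinate $i$, the model $f^x$ has slope $p_i^+(x)$ on the positive side, slope $p_i^-(x)$ on the negative side, and chord slope $p_i^0(x)$ between $\underline x_i$ and $\overline x_i$. Any choice of one slope per coordinate is a $1$-Lipschitz map of $x$. If $y_{t,i}$ is not a breakpoint, the slope of its side differs from $v_{t,i}$ by exactly $2|y_{t,i}-x_{t,i}|$.

Call $i$ \emph{$r$-degenerate at time $t$} if $y_{t,i}$ is within $r$ of a breakpoint and one of the three slopes at $x_t$ is within $r$ of $v_{t,i}$. Let $k_t(r)$ be the number of such coordinates.

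Let $t'=t+N$ and $r\le R/20$. Let $\mathcal G$ be the event that $\norm{y_t-x_t}$ and $\norm{y_{t'}-x_{t'}}$ are at most $r$, and that $\norm{x_t-x_{t'}}$ and $\norm{v_t-v_{t'}}$ are at most $R/20$. We claim that
\begin{equation}\label{halve}
\Pr\big(\mathcal G\text{ and }k_{t'}(r)>k_t(R)/2\big)\le\frac{1764\,r}{\delta\sqrt N}.
\end{equation}

On $\mathcal G$, consider a coordinate that is not $R$-degenerate at time $t$. It is not $r$-degenerate at time $t'$. Moreover, $y_{t,i}$ and $y_{t',i}$ are the same breakpoint or lie in the same open piece. This is clear if $y_{t,i}$ is more than $R$ from all breakpoints. Otherwise each slope differs from the tilt by more than $0.9R$, with the same sign at both times, so both points are breakpoints. If they were distinct, the proximal term would change the chord slope between them by at most $R/4$. The same one would then be strictly better at both times, which is impossible.

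Now condition on the past at time $t$, and put $k=k_t(R)$ and $k'=\lfloor k/2\rfloor+1$. Let $I$ be a set of $k'$ coordinates that are $r$-degenerate at time $t'$. For $i\in I$, record the breakpoint and slope involved. For the other $k-k'$ coordinates counted by $k_t(R)$, record the breakpoint or open piece that contains $y_{t',i}$. There are at most $14^k$ records.

Fix a record. Let $F$ be the set of coordinates outside $I$ that lie in open pieces. Obtain $\hat y$ from $y_{t'}$ by moving the coordinates in $I$ to their breakpoints. The slopes at $\hat y$ are affine in $\hat y_F$, and on $F\cup I$ the relevant slopes match $v_{t'}$ up to Euclidean error $5r\sqrt{k'}$. So $v_{t'}$ is within $5r\sqrt{k'}$ of a fixed affine subspace of codimension $k'$.

Bounding the Gaussian density on a ball, this has probability at most $(9r/(\delta\sqrt N))^{k'}$. Since $14^k\le196^{k'}$, a union bound gives \eqref{halve}.

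\paragraph{Iterating over scales.}
Put $r_j=M^{3j+2}\delta$ and $N_j=M^{6j}$. Let $t_0=\tau$ and $t_j=t_{j-1}-N_j$ for $1\le j\le n$. We have $t_n\ge0$ except with probability $2/M$. By Markov's inequality, $a_{t_j,1}\le M\delta^2/2$, and hence $\norm{y_{t_j}-x_{t_j}}\le\sqrt M\delta$, except with probability $2K/M$ for each $j$.

Apply \eqref{halve} with $(t,N,r,R)=(t_j,N_j,r_{j-1},r_j)$. Its right side is $1764/M$. By \eqref{drift}, the remaining conditions in $\mathcal G$ fail with probability at most $100K/M^2$. All these probabilities sum to less than $1/10$. Outside the exceptional events, $k_\tau(r_0)\le2^{-n}d<1$.

\paragraph{The output.}
Write $y=y_\tau$. No coordinate is $r_0$-degenerate, and $\norm{y-x_\tau}\le\sqrt M\delta$. So the coordinates of $y$ that are not at breakpoints are more than $r_0$ from them, and the gradient of $f_v$ along the face has norm at most $3\sqrt M\delta$. For the other coordinates, optimality of the proximal step shows that the tilted model has derivative greater than $r_0$ in each feasible coordinate direction.

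If the face is not a point, let $\lambda$ be its least curvature. Both points $y\pm\rho u_\tau$ lie on the face, and one of them has $\gamma\le\lambda\rho^2/2$. That point is at distance at least $3M\delta$ from $x_\tau$, so \eqref{iso} with $N=1$ gives $\gamma\ge M\delta^2$. Hence $\lambda\ge1/(8M)$.

The face therefore contains a unique stationary point, within $24M^{3/2}\delta\le r_0/4$ of $y$. At that point the Hessian on the face is positive definite, and the one-sided derivatives that leave the face exceed $r_0/2$. It is a strict local minimum of $f_v$. \qed

\end{document}
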